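\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\coef}{coef}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Rank}{Rank}

\title{Iterated Chv\'atal--Gomory closures have small coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $P=\{x\in\R^n: Ax\le b\}$ be given by integer data with $\|A\|_\infty\le\Delta$. The classical bound on the coefficients of the $i$-th Chv\'atal--Gomory closure of $P$ is $n^i\Delta$. Since exponentially many rounds can be necessary, this bound permits numbers with exponentially many digits. It is the reason for the triple-exponential modulus in the parameterized formulation of Eisenbrand and Rothvoss. We show that such growth never occurs: coefficients of size $2^{\poly(n)\log^2(i+1)}\Delta$ suffice. It follows that all closures of a rational polyhedron have polynomial facet complexity, that one double-exponential modulus makes all of them affine in $b$, and that the Chv\'atal rank can be computed in single-exponential time. The proof follows a facet back through its derivation and charges the growth of its coefficients to changes in the shape of the polyhedron near that facet.
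\end{abstract}

\section{Introduction}

Cutting planes lead from the linear relaxation of an integer program to its exact description. For $A\in\Z^{m\times n}$ and $b\in\Z^m$, let $P=P(b)=\{x\in\R^n:Ax\le b\}$, and let $P_I=\conv(P\cap\Z^n)$ be the \emph{integer hull}. If $c\in\Z^n$ and $c^Tx\le\delta$ holds on $P$, then the \emph{Chv\'atal--Gomory cut} $c^Tx\le\lfloor\delta\rfloor$ holds on $P_I$. Imposing all cuts at once gives the \emph{elementary closure} $P'$, and repeating this step gives polyhedra
\begin{equation}\label{eq:sequence}
P=P^{(0)}\supseteq P^{(1)}\supseteq P^{(2)}\supseteq\cdots .
\end{equation}
The sequence arrives at $P_I$ after finitely many rounds~\cite{Chv73,Sch80}. Their number is the \emph{Chv\'atal rank} of $P$.

Suppose that the entries of $A$ are at most $\Delta\ge1$ in absolute value. Then both ends of~\eqref{eq:sequence} have small coefficients, since Cook, Gerards, Schrijver and Tardos~\cite{CGST86} describe $P_I$ with normal vectors of size $(2n\Delta)^{O(n^2)}$. For the polyhedra in between, the standard estimate loses a factor $n$ per round and gives
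\begin{equation}\label{eq:old}
\|c\|_\infty\le n^i\Delta
\end{equation}
for the normal vectors of $P^{(i)}$, see~\cite{Sch80} and~\cite[Corollary~3]{ER}. This is harmless when the rank is polynomial, as it is in the $0/1$ cube, where it is $O(n^2)$~\cite{DP26}. In general, however, the Chv\'atal rank is exponential in the input length, already in the plane. (The split rank behaves differently~\cite{BN26}.) Then~\eqref{eq:old} allows coefficients with exponentially many digits.

The estimate matters in recent work of Eisenbrand and Rothvoss~\cite{ER}. They prove that the right-hand side of a description of $P(b)_I$ is affine in $b$ on every residue class modulo a number $D$, by carrying this property through the whole sequence~\eqref{eq:sequence}. Their $D$ must be divisible by every determinant that might occur on the way. With~\eqref{eq:old} this leads to $D\le 2^{n^{(n\Delta)^{O(n^2)}}}$. We ask whether the growth is real: \emph{can an intermediate closure need exponentially longer numbers than both $P$ and $P_I$?}

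\subsection*{Contribution}

It cannot. In fixed dimension, the coefficients grow at most quasi-polynomially with the number of rounds. Logarithms are to base two.

\begin{theorem}\label{thm:main}
Let $A\in\Z^{m\times n}$ with $\|A\|_\infty\le\Delta$, let $b\in\Z^m$, and let $i\ge1$. Then $P(b)^{(i)}$ is the intersection of those cuts $c^Tx\le\lfloor\delta\rfloor$ of $P(b)^{(i-1)}$ that satisfy
\[
\|c\|_\infty\le 2^{O(n^{12}\log^2(i+1))}\,\Delta .
\]
In particular, there is a number $N=N(n,\Delta)\le 2^{\poly(n)\log^2(2\Delta)}$ such that the cuts with $\|c\|_\infty\le N$ suffice for all $i$ and all $b$.
\end{theorem}

We have not optimized the exponent $12$, and we do not know whether $\log^2$ can be replaced by $\log$.

\begin{remark}
The factor in front of $\Delta$ cannot be a function of $n$ alone. For $n\ge3$ and an integer $\Delta\ge2$, consider the system
\[
|x_{j+1}-\Delta x_j|\le\Delta z\quad(1\le j\le n-2),\qquad 0\le z\le1,\qquad x_{n-1}\le\Delta^{n-2}-1 .
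\]
Its integer solutions satisfy $x_{n-1}\le(\Delta^{n-2}-1)z$, strictly so at $(0,\dots,0,1)$. Equality holds at the origin. It also holds when $z=1$ and $x_{n-1}=\Delta^{n-2}-1$, and then each of $x_{n-2},\dots,x_1$ in turn has at least two feasible values. So the inequality defines a facet of a full-dimensional integer hull, and $N(n,\Delta)\ge\Delta^{n-2}-1$.
\end{remark}

We know of no earlier bound that is subexponential in $i$ in dimension three or more. Bockmayr and Eisenbrand~\cite{BE01} showed that a single closure has polynomial size in fixed dimension. Bogart, Raymond and Thomas~\cite{BRT10} study the normal vectors of iterated closures through iterated Hilbert bases.

\subsubsection*{Applications}

Section~\ref{sec:applications} draws three consequences.

\medskip\noindent
i) A single modulus $D\le2^{2^{\poly(n,\log\Delta)}}$ makes \emph{every} closure $P(b)^{(i)}$ affine in $b$ on residue classes. This removes one exponential from the construction in~\cite{ER}. For the integer optimum itself, Ligthart~\cite{Lig26} has obtained a double-exponential period, in a different parameterization. His argument avoids cutting planes and does not concern the intermediate closures.

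\medskip\noindent
ii) All closures are described by inequalities of polynomial encoding length, so long numbers never reduce the \emph{depth} of a cutting-plane proof. Cook, Coullard and Tur\'an~\cite{CCT87} bound the encoding length of a proof by a polynomial in the input and the number of lines. Dadush and Tiwari~\cite{DT20} asked for a coefficient bound that does not depend on the number of lines. We obtain such a bound with the depth preserved exactly, but make no claim about the number of lines.

\medskip\noindent
iii) The Chv\'atal rank can be computed in time $2^{\poly(n,\log\Delta)}$ times a polynomial in the input length. The same holds for membership in $P^{(i)}$, which is coNP-complete for $i=1$~\cite{Eis99}. Enumerating cuts on the basis of~\eqref{eq:old} takes double-exponential time.

\subsubsection*{Proof idea}

A new facet is a combination of at most $n$ older facets with multipliers below one, followed by rounding. Coefficients grow quickly only if the multipliers keep summing to more than one. Now evaluate the slacks of these inequalities at a point $u$ near the facet that we want to bound. Rounding changes a slack by less than one. Hence the weighted slack is nearly conserved, unless the derivation passes through facets with small slack at $u$.

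Such facets cannot keep appearing. An inequality that holds for the integer points and is violated by at most $w$ is derived within $w\cdot\poly(n)$ rounds. It can therefore be new at a much later time only if the part of the polyhedron near $u$ has changed shape in the meantime. We measure shape with integral affine functions, ignoring the directions in which a set is very thin or very long. In this sense the shape can change only $\poly(n)\log(i+1)$ times, and between two changes the coefficients grow by a factor of at most $(i+1)^{\poly(n)}$.

\section{Chv\'atal--Gomory cutting planes}

We identify an inequality $c^Tx\le\delta$ with its slack $a(x)=\delta-c^Tx$ and put $\coef(a)=\|c\|_\infty$. Let $\F$ be the space of affine functions on $\R^n$. It has dimension $d=n+1$, and the functions with integral $c$ and $\delta$ form a lattice $\Lambda\subseteq\F$. A function is \emph{valid} for a set if it is nonnegative there. For a rational polytope $P$,
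\[
P'=\{x\in\R^n: a(x)\ge0\text{ for all }a\in\Lambda\text{ with }a>-1\text{ on }P\}.
\]
We use the following classical facts. For part (a), see also the proof of~\cite[Theorem~2]{ER}.

\begin{theorem}[Schrijver~\cite{Sch80}, {\cite[Section~23.1]{Sch86}}]\label{thm:schrijver}
Let $P\subseteq\R^n$ be described by $a_1,\dots,a_m\in\Lambda$.
\begin{enumerate}
\item[(a)] $P'$ is described by $a_1,\dots,a_m$ and finitely many functions in $\Lambda$ of the form $\sum_j\mu_ja_j-\theta$, where $\mu_j,\theta\in[0,1)$ and at most $n$ of the $\mu_j$ are nonzero.
\item[(b)] If $F$ is a face of $P$, then $F^{(s)}=F\cap P^{(s)}$ for all $s$.
\end{enumerate}
\end{theorem}

\subsubsection*{Bounds on the number of rounds}

By~\cite{CGST86}, the rank of $P(b)$ is at most
\begin{equation}\label{eq:rank}
\Rank(n,\Delta)\le(2n\Delta)^{O(n^2)}
\end{equation}
for all $b\in\Z^m$, see~\cite[Theorem~4]{ER}. For polytopes without integer points, Cook, Coullard and Tur\'an~\cite{CCT87} proved the bound $n^{O(n)}$. That bound is enough to obtain Theorem~\ref{thm:main} in fixed dimension. For a polynomial dependence on $n$ we need the next statement, which we prove in Appendix~\ref{sec:appendix}.

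\begin{lemma}\label{lem:empty}
There is an integer $g(n)=O(n^5\log^6(2n))$ such that $Q^{(g(n))}=\emptyset$ for every rational polytope $Q\subseteq\R^n$ without integer points.
\end{lemma}

Put $G=g(n)+1$. The face argument of~\cite{CCT87} shows that an inequality advances by at least one unit every $G$ rounds.

\begin{lemma}\label{lem:speed}
Let $P$ be a rational polytope and let $a\in\Lambda$ be valid for $P\cap\Z^n$. If $a\ge-w$ on $P^{(s)}$, where $w\ge0$, then $a$ is valid for $P^{(s')}$ whenever $s'\ge s+1+wG$.
\end{lemma}

\begin{proof}
One round gives $a\ge-\lfloor w\rfloor$. Suppose that $a\ge-k$ holds on some closure, for an integer $k\ge1$. The face on which $a=-k$ contains no integer point. By Lemma~\ref{lem:empty} and Theorem~\ref{thm:schrijver}(b), it has disappeared $g(n)$ rounds later. At that time $a>-k$, and one more round gives $a\ge-k+1$.
\end{proof}

\section{Proof of the main theorem}

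Until the final proof in Section~\ref{sec:weight}, we assume that $P$ is a rational \emph{polytope with a full-dimensional integer hull}. We fix a number of rounds $t\ge1$ and put
\[
\Theta=128\,d^3t .
\]

\subsection{Facets and their parents}

All $P^{(s)}$ are full-dimensional, so each of their facets is defined by a unique primitive vector of $\Lambda$ that is valid. A \emph{row} is a function that arises in this way for some $s\le t$. The \emph{birth time} $\beta(a)$ of a row $a$ is the first $s$ for which $a$ is valid for $P^{(s)}$. Note that $a$ already defines a facet of $P^{(\beta(a))}$.

Let $\beta(a)\ge1$, and apply Theorem~\ref{thm:schrijver}(a) to the facets of $P^{(\beta(a)-1)}$. A positive integer multiple of $a$ occurs among the new functions. After dividing, we obtain
\begin{equation}\label{eq:parents}
a=\sum_{j=1}^n\mu_ja_j-\theta,\qquad \mu_j,\theta\in[0,1),
\end{equation}
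with rows $a_j$ born before $a$. We fix one such representation for each $a$ and call the $a_j$ the \emph{parents} of $a$. The \emph{cap} of a row $a$ is the full-dimensional polytope
\[
K(a)=\{x\in P^{(\beta(a))}:a(x)\le\Theta\}.
\]

\subsection{Comparing caps}

A full-dimensional polytope $K$ defines the norm $\|e\|_K=\max_{x\in K}|e(x)|$ on $\F$. We write $\dist_K$ for the associated distance. We first collect the directions in which $K$ is very thin.

Call a subspace $U\subseteq\F$ \emph{$K$-closed} if it contains every $e\in\Lambda$ with $\dist_K(e,U)\le\frac1{4d}$. Start with $U_0=\{0\}$. As long as $U_{j-1}$ is not $K$-closed, choose $v_j\in\Lambda\setminus U_{j-1}$ at distance at most $\frac1{4d}$ from $U_{j-1}$, and put $U_j=U_{j-1}+\R v_j$. Let $V(K)$ be the last space obtained. By induction on $j$, it lies in every $K$-closed subspace, so it does not depend on the choices. If $K\subseteq L$, then $V(K)$ is also $L$-closed, and hence $V(L)\subseteq V(K)$.

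\begin{lemma}\label{lem:thin}
Let $v\in V(K)$.
\begin{enumerate}
\item[(a)] The function $v$ vanishes on $K\cap\Z^n$.
\item[(b)] It is a convex combination of functions $v'\in V(K)\cap\Lambda$ with $\|v'-v\|_K\le\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $v_j^*\in v_j+U_{j-1}$ with $\|v_j^*\|_K\le\frac1{4d}$. If $U_{j-1}$ vanishes at $z\in K\cap\Z^n$, then the integer $v_j(z)=v_j^*(z)$ is zero. This proves (a) by induction.

For (b) we use nearest-plane rounding~\cite{Bab86} in both directions. A point of $U_j$ is a convex combination of two points of $\Z v_j+U_{j-1}$, reached by moving at most one unit along $\pm v_j^*$. Repeat this with $j-1,\dots,1$. The total displacement is at most $d\cdot\frac1{4d}$.
\end{proof}

For $K\subseteq L$, we say that $L$ is \emph{similar} to $K$ if $V(L)=V(K)=:V$ and
\begin{equation}\label{eq:similar}
\dist_L(a,V)\le4d\cdot\dist_K(a,V)\qquad\text{for all }a\in\Lambda\text{ with }\dist_K(a,V)\le\Theta .
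\end{equation}
The bound in the next lemma does not depend on the size of the polytopes.

\begin{lemma}\label{lem:chain}
Let $K_0\subseteq K_1\subseteq\dots\subseteq K_J$ be full-dimensional polytopes such that no $K_{j+1}$ is similar to $K_j$. Then $J=O(d^3\log\Theta)$.
\end{lemma}

\begin{proof}
The spaces $V(K_j)$ decrease, so they take at most $d+1$ values. Consider a stretch of the chain on which $V(K_j)=V$. The image $\bar\Lambda$ of $\Lambda$ in $\F/V$ is a lattice. In each quotient norm $|\cdot|_j=\dist_{K_j}(\cdot,V)$, its nonzero vectors are longer than $\frac1{4d}$. The finite sets
\[
S_j=\{a\in\bar\Lambda:|a|_j\le\Theta\}
\]
decrease with $j$, so their spans take at most $d+1$ values. Restrict further to a stretch on which they span the same space $W$. If $W=\{0\}$, then~\eqref{eq:similar} is automatic and the stretch has one member.

Otherwise, let $\delta_j$ be the largest absolute determinant of a basis of $W$ chosen from $S_j$, measured with respect to $\bar\Lambda\cap W$. This positive integer counts the lattice points in a half-open parallelepiped. All these points have norm at most $d\Theta$, so a packing argument gives
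\[
1\le\delta_j\le(1+8d^2\Theta)^d .
\]
It remains to show that $\delta_j>2\delta_{j+1}$ within the stretch. Since~\eqref{eq:similar} fails, some $a\in S_j$ has $|a|_{j+1}>4d|a|_j$. Passing to an integer multiple, we may assume that $\Theta/2<|a|_j\le\Theta$. Then $|a|_{j+1}>2d\Theta$. Write $a$ in a basis that attains $\delta_{j+1}$. Some coefficient exceeds $2$ in absolute value. Exchanging the corresponding vector for $a$ gives a basis in $S_j$ with determinant larger than $2\delta_{j+1}$.
\end{proof}

\subsection{Old rows contribute little}

For the rest of the argument, fix a row $f$ with $\beta(f)\ge1$. Let $K=K(f)$, and let $u$ be the centroid of $K$. We only consider rows $a$ with $\beta(a)\le\beta(f)$. These are valid for $K$. The centroid satisfies $-(K-u)\subseteq n(K-u)$, and therefore
\begin{equation}\label{eq:centroid}
\|a\|_K\le d\cdot a(u).
\end{equation}
Put $w(a)=1+a(u)$. We call $a$ \emph{narrow} if $a(u)\le4t$. By~\eqref{eq:centroid}, the cap of a narrow row contains $K$. We say that a row $a_0$ is \emph{old for} $a$ if
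\[
\beta(a_0)\le\beta(a)-10d^2G\,w(a).
\]

The next lemma is the main step. It shows that an old row with a similar cap can enter the derivation of $a$ only with a small multiplier. Otherwise $a$ would split into two valid inequalities. Approximating a long inequality by short cuts, as we do for one of the two parts, is familiar from polyhedrality proofs for the closure of a compact convex set~\cite{DDV14,BP14}.

\begin{lemma}\label{lem:old}
Let $a_0$ be a narrow row that is old for the row $a$, and let $K(a_0)$ be similar to $K$. If $\alpha,\delta\ge0$ and
\[
a\ge\alpha a_0-\delta\quad\text{on }P^{(\beta(a)-1)},
\]
then $\alpha\Theta<2\delta+64d^2w(a)$.
\end{lemma}

\begin{proof}
Put $s=\beta(a)$ and $r=4d^2w(a)$, and suppose that $\alpha\Theta\ge2\delta+16r$. Let $L=K(a_0)$, $V=V(L)=V(K)$ and $y=a_0/\Theta$. Every $e\in\F$ satisfies
\begin{equation}\label{eq:outside}
|e|\le(1+2y)\,\|e\|_L\quad\text{on }P^{(\beta(a_0))}.
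\end{equation}
This is clear where $y\le1$. If $y(x)>1$, take a point $x_0$ on the facet defined by $a_0$. Then $x_1=x_0+(x-x_0)/y(x)$ lies in $L$, and $e(x)=e(x_0)+y(x)(e(x_1)-e(x_0))$.

\smallskip\noindent
\emph{Splitting $a$.} Since $a_0$ is old for $a$, we have $w(a)\le t$. By~\eqref{eq:centroid}, both $\|a\|_K$ and $\|a_0\|_K$ are at most $4dt\le\Theta$. Similarity yields $v,v_0\in V$ with
\[
\|a-v\|_L\le4d^2a(u)\le r-1,\qquad\|a_0-v_0\|_L\le16d^2t\le\Theta/8 .
\]
By Lemma~\ref{lem:thin}(b), there is a $q\in V\cap\Lambda$ within $L$-distance $\frac14$ of $v-(8r/\Theta)v_0$. Put $p=a-q\in\Lambda$. The triangle inequality gives
\[
\|p-8ry\|_L\le(r-1)+\tfrac14+r\le2r .
\]
With~\eqref{eq:outside} we obtain
\begin{equation}\label{eq:p}
2r(2y-1)\le p\le2r+12ry\quad\text{on }P^{(\beta(a_0))}.
\end{equation}

\smallskip\noindent
\emph{The function $p$ is valid for $P^{(s-1)}$.} Let $z\in P\cap\Z^n$. If $y(z)>1$, then $p(z)>0$ by~\eqref{eq:p}. Otherwise $z\in L$, so $q(z)=0$ by Lemma~\ref{lem:thin}(a), and $p(z)=a(z)\ge0$. Moreover $p\ge-2r$ on $P^{(\beta(a_0))}$. Since $a_0$ is old for $a$, we have $s-1\ge\beta(a_0)+1+2rG$, and Lemma~\ref{lem:speed} applies.

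\smallskip\noindent
\emph{The function $q$ is valid for $P^{(s)}$.} Put $\gamma=\delta+2r$, so that $\alpha\Theta-12r\ge2\gamma$. On $P^{(s-1)}$ we have $y\ge0$ and, by~\eqref{eq:p},
\[
q=a-p\ge(\alpha\Theta-12r)y-\gamma\ge\gamma(2y-1).
\]
By Lemma~\ref{lem:thin}(b), the function $q/(4\gamma)$ is a convex combination of functions $v'\in\Lambda$ within $L$-distance $\frac14$ of it. By~\eqref{eq:outside}, each of them satisfies
\[
v'\ge\tfrac14(2y-1)-\tfrac14(1+2y)=-\tfrac12\quad\text{on }P^{(s-1)}.
\]
So each $v'$ is valid for $P^{(s)}$, and the same holds for $q$.

\smallskip\noindent
\emph{Conclusion.} The function $a=p+q$ defines a facet of $P^{(s)}$. Hence $p$ is a nonnegative multiple of $a$. Since $p$ is valid for $P^{(s-1)}$ and $a$ is not, $p=0$. Now~\eqref{eq:p} shows that $y\le\frac12$ on $P^{(\beta(a_0))}$, so $L$ contains $P\cap\Z^n$. By Lemma~\ref{lem:thin}(a), the nonzero function $a=q$ vanishes on $P_I$. This contradicts the full-dimensionality of $P_I$.
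\end{proof}

\subsection{The weight of a derivation}\label{sec:weight}

Call a row \emph{terminal} if it is born at time $0$, or if it is narrow and its cap is not similar to $K$. The row $f$ is not terminal.

We unfold~\eqref{eq:parents} into a finite weighted tree for each row $a$. The root carries $a$ and has weight $1$. A node that carries a terminal row is a leaf. Every other node is an \emph{inner} node. If it has weight $\mu$, then below it there are nodes of weights $\mu\mu_1,\dots,\mu\mu_n$ that carry the parents of its row. We apply attributes of rows to the nodes that carry them. Let $X(a)$ be the total weight of the inner nodes in the tree of $a$.

\emph{Expanding} an inner node means substituting~\eqref{eq:parents} for its row. Let $s<\beta(a)$, and expand all inner nodes born after time $s$. This writes $a$ as a weighted sum of rows minus a constant of at most $X(a)$. All these rows are valid for $P^{(\beta(a)-1)}$, and the sum includes every node born at time $s$. If $a_\nu$ and $\mu_\nu$ denote the row and the weight of a node $\nu$, it follows that
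\begin{equation}\label{eq:layer}
a\ge\sum_{\nu:\ \beta(a_\nu)=s}\mu_\nu a_\nu-X(a)\quad\text{on }P^{(\beta(a)-1)}.
\end{equation}

\begin{lemma}\label{lem:weight}
Let $E=\exp(22d^3G)$ and let $j\ge0$ be an integer. If $w(a)\le2^j$, then $X(a)\le(5E)^{j+1}w(a)$.
\end{lemma}

\begin{proof}
We use induction on $j$. Put $\rho=(5E)^j$. We may assume that $X(a')\le\rho\,w(a')$ whenever $w(a')\le2^{j-1}$; for $j=0$ there are no such rows. Write $w=w(a)$ and $X=X(a)$. Call a node in the tree of $a$ \emph{old} if its row is old for $a$, and \emph{recent} otherwise. We bound the weight of the inner nodes in three groups.

\smallskip\noindent
\emph{Recent nodes.} Start from the root and, in order of decreasing birth time, expand every recent inner node with $w(a_\nu)>2^{j-1}$ that is reached. Define the \emph{mass} as $\sum\mu_\nu w(a_\nu)$, summed over the nodes that have been reached but not expanded. In~\eqref{eq:parents}, the weighted sum of $w(\cdot)$ over the parents exceeds the value of $w(\cdot)$ at the row itself by at most $n$. So the mass is always at most
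\[
M=w+n\cdot(\text{weight expanded so far}).
\]
The nodes expanded at one birth time are all present before the first of them is expanded. Their total weight is therefore at most $M/2^{j-1}$, and expanding them multiplies $M$ by at most $1+2n/2^j$. There are at most $11d^2G\,2^j$ recent birth times. At the end we thus have $M\le Ew$.

Every recent inner node has either been expanded, or lies in the subtree of a node that was reached, was not expanded, and has $w(a_\nu)\le2^{j-1}$. Hence the recent inner nodes have total weight at most $Ew+\rho Ew$.

\smallskip\noindent
\emph{Old nodes that are not narrow.} Evaluating~\eqref{eq:layer} at $u$ shows that those born at a given time have weight at most $(w+X)/(4t)$. Inner nodes are born at times $1,\dots,t$, so this group has weight at most $(w+X)/4$.

\smallskip\noindent
\emph{Old narrow nodes.} Let $\sigma>0$ be the weight of the inner nodes of this kind that are born at a given time. By Carath\'eodory's theorem, their weighted average is a convex combination of at most $d+1$ of their rows. One of these rows, $a_0$, has coefficient at least $1/(d+1)$. So~\eqref{eq:layer} gives $a\ge\frac{\sigma}{d+1}a_0-X$ on $P^{(\beta(a)-1)}$. As $a_0$ is narrow and not terminal, its cap is similar to $K$. Lemma~\ref{lem:old} yields
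\[
\sigma\le\frac{(d+1)(2X+64d^2w)}{128d^3t}\le\frac{X/4+w}{t}.
\]
So this group has weight at most $X/4+w$.

\smallskip
Altogether $X\le2\rho Ew+\frac54w+\frac12X$, and hence $X\le5E\rho w$.
\end{proof}

\begin{corollary}\label{cor:rows}
If the rows born at time $0$ satisfy $\coef(a)\le\Delta$, then every row $f$ satisfies
\[
\coef(f)\le2^{O(d^6G\log^2\Theta)}\Delta .
\]
\end{corollary}

\begin{proof}
Let $\beta(f)\ge1$. Since $w(f)\le\Theta+1$, Lemma~\ref{lem:weight} gives $nX(f)\le\Gamma$ for a number $\Gamma=2^{O(d^3G\log\Theta)}$ that does not depend on $f$. Up to an additive constant, $f$ is the weighted sum of the leaves of its tree, and these have total weight at most $nX(f)$. So some terminal row $f_1$ satisfies $\coef(f)\le\Gamma\coef(f_1)$.

Either $f_1$ is born at time $0$, or $K(f_1)$ contains $K(f)$ and is not similar to it. In the second case we repeat the argument with $f_1$ in place of $f$. By Lemma~\ref{lem:chain}, we reach a row born at time $0$ within $O(d^3\log\Theta)$ steps.
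\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P=P(b)$ be nonempty, since otherwise the cut $0\le-1$ suffices. Assume first that $P$ is bounded. For a large integer $Z$, the polytope
\[
\hat P=\{(x,z)\in\R^{n+1}:Ax\le b+z\mathbf 1,\ 0\le z\le Z\}
\]
has a full-dimensional integer hull, and $P\times\{0\}$ is one of its faces. Apply Corollary~\ref{cor:rows} to $\hat P$ with $t=i$. By Lemma~\ref{lem:empty}, the facets of $\hat P^{(i)}$ have coefficients at most $2^{O(n^{12}\log^2(i+1))}\Delta$. By~\eqref{eq:parents}, they are cuts of $\hat P^{(i-1)}$. By Theorem~\ref{thm:schrijver}(b), setting $z=0$ turns them into cuts of $P^{(i-1)}$ that describe $P^{(i)}$.

For unbounded $P$, let $P_R=P\cap[-R,R]^n$ with $R=1,2,\dots$. We claim that
\begin{equation}\label{eq:union}
P^{(s)}=\bigcup_RP_R^{(s)}\qquad\text{for all }s.
\end{equation}
The inclusion $\supseteq$ and the case $s=0$ are clear. Let $x\in P^{(s+1)}$, and write $P^{(s)}=\conv(Y)+\cone(r_1,\dots,r_k)$ with $Y$ finite and all $r_j$ integral. By induction, some $P_R^{(s)}$ contains $Y$ and all points $x+r_j$. Consider $c\in\Z^n$. If $c^Tr_j\le0$ for all $j$, then $c$ has the same maximum on $P_R^{(s)}$ as on $P^{(s)}$. Otherwise its maximum on $P_R^{(s)}$ is at least $c^Tx+1$. In both cases $x$ satisfies the cuts of $P_R^{(s)}$ with normal $c$. This proves~\eqref{eq:union}.

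Now let $x\notin P^{(i)}$, where we may assume $P^{(i-1)}\ne\emptyset$. For every $R$, the point $x$ violates a cut of $P_R^{(i-1)}$ whose normal obeys the asserted bound. One normal $c$ occurs for infinitely many $R$. By~\eqref{eq:union}, it is bounded above on $P^{(i-1)}$, and its maximum is attained in $P_R^{(i-1)}$ for all large $R$. So $x$ violates a cut of $P^{(i-1)}$ with normal $c$.

The statement about $N$ follows from~\eqref{eq:rank}, because only $i\le\Rank(n,\Delta)+1$ needs to be considered.
\end{proof}

\section{Applications}\label{sec:applications}

Throughout this section, $N\ge\Delta$ is an integer as in Theorem~\ref{thm:main}, and $\mathcal N=\{c\in\Z^n:\|c\|_\infty\le N\}$.

\subsection{One modulus for all closures}

\begin{theorem}\label{thm:modulus}
There is a positive integer $D\le2^{2^{\poly(n,\log\Delta)}}$, depending only on $n$ and $\Delta$, with the following property. Let $A\in\Z^{m\times n}$ with $\|A\|_\infty\le\Delta$, and let $i\ge0$. Then there are integer matrices $B$ and $C$ with $\|B\|_\infty\le N$, and an integer vector $f_r$ for each $r\in\Z^m$, such that
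\[
P(b)^{(i)}=\Big\{x\in\R^n:Bx\le f_r+\frac{C(b-r)}{D}\Big\}\qquad\text{for all }b\in r+D\Z^m .
\]
\end{theorem}

\begin{proof}
We run the induction of~\cite[Theorem~6]{ER}, but only generate cuts with normals in $\mathcal N$. Let $D_0=\lcm\{1,\dots,(nN)^n\}=2^{O((nN)^n)}$. We first prove the statement with $D_0^i$ in place of $D$. For $i=0$, take $B=A$, $C=I$ and $f_r=r$.

Given $B$, $C$ and $f_r$ for the $i$-th closure, consider all $\lambda\ge0$ that are supported on linearly independent rows of $B$ and satisfy $B^T\lambda\in\mathcal N$. These form a finite set that does not depend on $b$. By Cramer's rule, $D_0\lambda$ is integral. If $b\equiv r\pmod{D_0^{i+1}}$, the cut with multipliers $\lambda$ therefore reads
\[
\lambda^TBx\le\lfloor\lambda^Tf_r\rfloor+\frac{(D_0\lambda)^TC(b-r)}{D_0^{i+1}} .
\]
By Theorem~\ref{thm:main} and linear programming duality, these cuts and the previous inequalities describe $P(b)^{(i+1)}$. The previous inequalities take the required form when $C$ is replaced by $D_0C$.

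Finally, the closures are constant from $i=\Rank(n,\Delta)$ on. After scaling $C$, the number $D=D_0^{\Rank(n,\Delta)}$ works for all $i$.
\end{proof}

\subsection{The facet complexity of closures}

\begin{theorem}\label{thm:size}
For every $i\ge1$, the polyhedron $P(b)^{(i)}$ is described by cuts of $P(b)^{(i-1)}$ whose encoding length is bounded by a fixed polynomial in the encoding length of $A$ and $b$.
\end{theorem}

\begin{proof}
If $P^{(i-1)}=\emptyset$, use $0\le-1$. Otherwise take the strongest cut for every $c\in\mathcal N$ that is bounded above on $P^{(i-1)}$. We have to bound its right-hand side.

If $P_I\ne\emptyset$, this number lies between the maxima of $c^Tx$ over $P_I$ and over $P$. Both are finite and have polynomial encoding length~\cite[Chapters~10 and~17]{Sch86}. If $P_I=\emptyset$, then $i\le g(n)$ by Lemma~\ref{lem:empty} and~\eqref{eq:union}. By duality and Cramer's rule, each round adds only $O(n\log(2nN))$ digits to the right-hand sides.
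\end{proof}

An inequality has a cutting-plane proof with at most $i$ nested rounding steps exactly when it is valid for $P^{(i)}$. By Theorem~\ref{thm:size}, it then has such a proof in which every cut has polynomial encoding length.

\subsection{Computing the Chv\'atal rank}

\begin{theorem}
Given $A$, $b$ and a number $i$ in binary, one can compute a description of $P(b)^{(i)}$ and the Chv\'atal rank of $P(b)$ in time $2^{\poly(n,\log\Delta)}$ times a polynomial in the input length. In particular, deciding whether the rank is at most $i$, and deciding whether a given rational point lies in $P(b)^{(i)}$, are both in $\mathrm{EXPTIME}$.
\end{theorem}

\begin{proof}
To pass from one closure to the next, solve one linear program for each of the $(2N+1)^n$ vectors in $\mathcal N$ and round its value down. Theorem~\ref{thm:main} shows that this is correct, and the proof of Theorem~\ref{thm:size} bounds the numbers that occur. The rank is the first $s$ with $P^{(s+1)}=P^{(s)}$. By~\eqref{eq:rank}, it is found within $(2n\Delta)^{O(n^2)}$ steps.
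\end{proof}

\appendix

\section{Polytopes without integer points}\label{sec:appendix}

We use the flatness theorem with the bound of Reis and Rothvoss~\cite{RR23}. There is a number $\omega=O(n\log^3(2n))$, with $\omega\ge1$, such that for $1\le k\le n$ and every nonempty rational polytope $S\subseteq\R^k$ without integer points, some primitive $c\in\Z^k$ satisfies $\max_Sc^Tx-\min_Sc^Tx\le\omega$.

\begin{proof}[Proof of Lemma~\ref{lem:empty}]
Put
\[
\lambda=n(n+3)\omega+2,\qquad W=\tfrac n2(\lambda\omega+1),\qquad g(n)=\lfloor4W\rfloor+1=O(n^3\omega^2).
\]
Then $(\lambda-1)^2\ge(n+3)W$. Suppose that $Q^{(g(n))}\ne\emptyset$. For an affine function $p(x)=c^Tx+\gamma$ with $c\in\Z^n$ and for $s\le g(n)$, let
\[
h_s(p)=\Big\lfloor\max_{x\in Q^{(s)}}c^Tx\Big\rfloor+\gamma .
\]
Note that $p\le h_{s-1}(p)$ on $Q^{(s)}$. We go backwards in time and make one direction after another integral.

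\smallskip\noindent
\emph{The potential.} We maintain vectors $c_1,\dots,c_k$ that are part of a basis of $\Z^n$, and affine functions $e_1,\dots,e_k,\psi$ such that
\begin{enumerate}
\item[(i)] $c_i^Tx=e_i(x)+\sum_{j<i}\tau_{ij}e_j(x)+\text{const}$, with $|\tau_{ij}|\le\frac12$;
\item[(ii)] $\psi\in\spn(1,e_1,\dots,e_k)$, and $\sum_i|e_i|\le\psi$ on $Q$.
\end{enumerate}
For $\xi\in\R^k$, let $p_\xi=\sum_i\xi_ie_i-\lambda\psi$. Let $\Xi$ be the set of those $\xi$ for which the linear part of $p_\xi$ is an integer combination of $c_1,\dots,c_k$. It is a translate of the lattice with the triangular basis $\tau_i=(\tau_{i1},\dots,\tau_{i,i-1},1,0,\dots,0)$. We have $\|\tau_i\|_2^2\le(n+3)/4$. Define
\[
\Phi_s=\max\Big\{h_s(p_\xi)-\frac{\|\xi\|_2^2}{n+3}:\ \xi\in\Xi,\ \|\xi\|_\infty\le\lambda\Big\}.
\]
By (ii), all values $h_s(p_\xi)$ in this maximum are nonpositive. So $\Phi_s\le0$, and if $\Phi_s\ge-W$, then every maximizer has $\|\xi\|_\infty\le\lambda-1$.

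We start with $k=0$, $\psi=0$ and $s=g(n)$, so that $\Phi_s=0$. Whenever $\Phi_{s-1}\ge\Phi_s+\frac14$, we decrease $s$ by one. Otherwise we show, assuming $\Phi_s\ge-W$, that $k<n$ and that $k$ can be increased by one while $\Phi_s$ drops by at most $W/n$. The potential then stays in $[-W,0]$. Hence $s$ is decreased at most $4W$ times and remains positive. So a further step is always possible, although at most $4W+n$ steps can be made. This is the desired contradiction.

\smallskip\noindent
\emph{Finding a point that is integral in the current directions.} Let $\Phi_{s-1}<\Phi_s+\frac14$, and let $\xi$ attain $\Phi_s$. Put $p=p_\xi$, and let $z$ maximize $p$ over $Q^{(s)}$. For $i\le k$, the functions $p^\pm=p_{\xi\pm\tau_i}$ satisfy $p^++p^-=2p$, and both compete in the definition of $\Phi_{s-1}$. Thus
\[
h_{s-1}(p^+)+h_{s-1}(p^-)\le2\Phi_{s-1}+\frac{2\|\xi\|_2^2}{n+3}+\frac12<2h_s(p)+1 .
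\]
The left-hand side differs from $2h_s(p)$ by an integer. Consequently
\[
2h_s(p)\le p^+(z)+p^-(z)\le h_{s-1}(p^+)+h_{s-1}(p^-)\le2h_s(p).
\]
Equality throughout gives $p(z)=h_s(p)$ and $p^+(z)=h_{s-1}(p^+)$. The linear parts of $p$ and $p^+$ are therefore integral at $z$, and so is their difference $c_i^Tz$. (For $k=0$, the equation $p(z)=h_s(p)$ is trivial.) As $z\notin\Z^n$, we have $k<n$.

\smallskip\noindent
\emph{Adding a direction.} The affine space $\{x:c_i^Tx=c_i^Tz\text{ for }i\le k\}$ contains a full-dimensional affine lattice of integer points, none of which lies in $Q$. By flatness, we can extend $c_1,\dots,c_k$ by a further basis vector $c_{k+1}$ that varies by at most $\omega$ on this section of $Q$. Linear programming duality gives $\ell^-,\ell^+\in\spn(1,e_1,\dots,e_k)$ with
\[
\ell^-(x)\le c_{k+1}^Tx\le\ell^+(x)\ \text{ for all }x\in Q,\qquad\ell^+(z)-\ell^-(z)\le\omega .
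\]
Put $e_{k+1}(x)=c_{k+1}^Tx-\frac12(\ell^+(x)+\ell^-(x))$, and add $\frac12(\ell^+-\ell^-)$ to $\psi$. Then (ii) holds. Subtracting integer multiples of $c_k,\dots,c_1$ from $c_{k+1}$, in this order, achieves (i).

It remains to bound the new potential. With the new data, consider
\[
F(\eta)=p_\eta(z)-\frac{\|\eta\|_2^2}{n+3},\qquad\eta\in\R^{k+1}.
\]
The value $F(\xi,0)$ is at least the old potential minus $\lambda\omega/2$. We round $(\xi,0)$ into the new set $\Xi$, keeping the last coordinate zero and treating the coordinates $k,\dots,1$ in turn. Given the later coordinates, the admissible values of the current one form a translate of $\Z$. As a function of one coordinate, $F$ is a quadratic with leading coefficient $-1/(n+3)$. So one of the two neighboring admissible values loses at most $\frac1{4(n+3)}$.

The resulting $\eta\in\Xi$ has $\|\eta\|_\infty\le\lambda$. The linear part of $p_\eta$ is an integer combination of $c_1,\dots,c_k$, so it is integral at $z$, and $h_s(p_\eta)\ge p_\eta(z)$. The potential has therefore dropped by at most $\lambda\omega/2+\frac14\le W/n$.
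\end{proof}

\end{document}
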